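# A NOTE ON NEARLY UNBIASED CONVEX LOSSES IN VECTOR REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider regression with outputs in the unit ball of a $d$-dimensional normed space, and losses that are convex in the prediction and bounded by one on that ball. We show that if the target of such a loss is always within $\varepsilon$ of the regression function, then its ability to separate good predictions from bad ones exceeds that of the best squared loss by a factor of at most $Cd^{C\sqrt\varepsilon}$. In $\ell_p^d$, with $1<p<\infty$, $p\ne2$ and $\varepsilon$ small, a gain of order $d^{c_p\varepsilon}$ is possible. For $p$ near $2$, the least bias that permits a dimension-free guarantee is of order $|p-2|$, although a non-convex loss gives such a guarantee with no bias.

When the outputs can be arbitrary real numbers, there is no freedom in the choice of a convex loss for regression. Caponnetto [4] proved that if the regression function minimizes the expected loss under every distribution, then the loss has the form $A(f-y)^2+B(y)$.

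There are two ways around this conclusion. One, pointed out in [4] by means of the logistic loss, is to bound the outputs. The other is to accept a target that is only close to the regression function. We ask how much can be gained by doing both. The question becomes substantial for vector outputs, when errors are measured in a norm that is not Euclidean.

Let $E=(\mathbb R^d,\|\cdot\|)$ have unit ball $B$. By a *loss* we mean a function $V:E\times B\to[0,+\infty]$ such that each $V_y:=V(\cdot,y)$ is lower semicontinuous and $V\le1$ on $B\times B$. The last condition fixes the scale, and the value $+\infty$ allows constraints on the predictions. The loss is *convex* if every $V_y$ is convex. For a probability measure $\rho$ on $X\times B$, let $f_\rho$ be the regression function and $I^V(f)=\int V(f(x),y)\,d\rho$. Minimizing $I^V$ is justified by inequalities of the form

$$\int_X\|f-f_\rho\|\,d\rho_X\le\varepsilon+K\sqrt{I^V(f)-\inf I^V}.\tag{1}$$

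Let $\Delta$ be the Banach–Mazur distance from $E$ to Euclidean space. This is the least number for which some Euclidean norm satisfies $|u|\le\|u\|\le\Delta|u|$. By John's theorem $\Delta\le\sqrt d$. The squared loss

$$V^{sq}(f,y)=\tfrac14|f-y|^2\tag{2}$$

satisfies (1) with $\varepsilon=0$ and $K=2\Delta$. We will show that no convex loss does much better. The precise statement involves the least $\gamma\in[0,1]$ such that

$$\tfrac12\big(\|u+v\|^2+\|u-v\|^2\big)\le2^\gamma\big(\|u\|^2+\|v\|^2\big)\qquad(u,v\in E).\tag{3}$$

The number $2^\gamma$ is the Jordan–von Neumann constant of $E$. For $\ell_p^d$ with $d\ge2$ one has $\gamma=|1-2/p|$ and $\Delta^2=d^\gamma$; see [6, 15].

As in [4], it is enough to work at a single input. For a finitely supported probability measure $\sigma$ on $B$, write $m\sigma=\int y\,d\sigma$ and $R_\sigma=\int V_y\,d\sigma$. We say that $V$ has *bias at most* $\varepsilon$ if every $R_\sigma$ has a minimizer and all its minimizers are within $\varepsilon$ of $m\sigma$. The *margin* of $V$ is

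$$\delta(V)=\inf\big\{R_\sigma(f)-\inf R_\sigma:\ \|f-m\sigma\|\ge\tfrac12\big\},\tag{4}$$

where both $\sigma$ and $f$ vary. It is one value of the uniform calibration function of [14]. Always $\delta(V)\le1$, while $\delta(V^{sq})\ge1/(16\Delta^2)$.

If (1) holds for all $\rho$ and $f$ with $\varepsilon\le1/4$, then $V$ has bias at most $\varepsilon$ and margin at least $1/(16K^2)$. To see this, concentrate $\rho_X$ at one point; minimizers exist because (1) makes the sublevel sets of $R_\sigma$ bounded. Theorem 1 below therefore has the following consequence.

**Corollary 1.** *There are universal constants $c,C>0$ such that, if a convex loss satisfies (1) for all $\rho$ and $f$ with some $0\le\varepsilon\le1/4$, then*

$$K\ge c\,\Delta\,d^{-C(\varepsilon+\gamma\sqrt\varepsilon)}.$$

**Theorem 1.** *There is a universal constant $C$ such that, for every $d$-dimensional normed space $E$ and every $\varepsilon\ge0$, every convex loss with bias at most $\varepsilon$ satisfies*

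$$\delta(V)\le C\,\Delta^{-2}\,d^{\,C(\varepsilon+\gamma\sqrt\varepsilon)}.\tag{5}$$

No differentiability in $f$ and no regularity in $y$ are assumed. For $\varepsilon=0$, the theorem says that the squared loss is optimal up to a constant, even though it is no longer unique. The next result shows that a power of $d$ is needed in (5), and that convexity is the obstruction.

**Theorem 2.** *Let $1<p<\infty$, $E=\ell_p^d$ and $\gamma=|1-2/p|$. There is $c_p>0$, which can be taken independent of $p$ for $3/2\le p\le3$, with the following properties.*

*(a) For each $0\le\varepsilon\le1/4$, some convex loss has bias at most $\varepsilon$ and margin at least $c_p\,d^{-(\gamma-c_p\varepsilon)_+}$.*

*(b) Some loss, not required to be convex, has bias zero and margin at least $c_p$.*

Thus in $\ell_p^d$ the best margin of a convex loss with bias at most $\varepsilon$ is governed by the exponent $|1-2/p|$, up to an error $O(\sqrt\varepsilon)$. When $3/2\le p\le3$ and $\gamma^2\le\varepsilon\le1/4$, it lies between $c\,d^{-(\gamma-c\varepsilon)_+}$ and $C\,d^{-(\gamma-C\varepsilon)_+}$. Moreover, (5) permits a margin independent of $d$ only if $\gamma\le C(\varepsilon+\gamma\sqrt\varepsilon)$, which forces $\varepsilon\ge c\gamma$. So *as $p\to2$, the least bias compatible with convexity and a dimension-free margin is of order $|p-2|$.* We do not know whether the term $\gamma\sqrt\varepsilon$ in (5) can be removed.

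The symmetry of the output set matters. If outputs and predictions lie in the probability simplex, the smoothed logistic loss

$$-\frac1{2\log(2d)}\sum_i\Big(y_i+\frac1d\Big)\log\frac{f_i+1/d}{2}$$

is convex, unbiased and bounded by one. By Pinsker's inequality its margin in the $\ell_1$ norm is at least $1/(32\log(2d))$. On the $\ell_1$ ball, (5) allows only $Cd^{-1+C\sqrt\varepsilon}$. It also matters that $f$ is itself the estimate: we do not treat losses composed with a link function.

The earlier results closest to ours concern losses with no bias. Under regularity conditions these are the Bregman losses [13, 1], whose convexity in the prediction is studied in [3]. Mycielski and Szeptycki [11] characterize the square among losses depending on $f-y$. Chelidze [5] shows that $\|f-y\|^2$ targets the mean only in inner product spaces. Painsky and Wornell [12] bound the excess risk of smooth convex proper losses by that of the logistic loss. Bao and Takatsu [2] limit the exponent in inequalities like (1) for proper losses, whereas our subject is the constant. We know of no earlier bound of the form (5). A positive bias removes the Bregman representation, and the main task is to find a substitute for it.

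The substitute is a map $H:E^*\to E$ that is almost linear, almost positive and almost symmetric. For a quadratic loss it would be the inverse of the Hessian. We use it to construct a norm that nearly obeys the parallelogram law. The model for this construction is the theorem of Lions and Peetre that interpolation between a space and its dual gives a Hilbert space; see [7]. The almost additivity of $H$ is of the kind used by Kalton and Ostrovskii [9] to describe the Kadets distance. The two fixed point arguments are versions of the one of Hartman and Stampacchia [8].

We also need Kwapień's theorem [10, 15], in the following form. Let $W$ be a finite-dimensional normed space, and let $\zeta_i$ be independent standard Gaussian variables. If all finite families in $W$ satisfy

$$A^{-1}\sum_i|g_i|_W^2\le\mathbb E\Big|\sum_i\zeta_ig_i\Big|_W^2\le A\sum_i|g_i|_W^2,\tag{6}$$

then the Banach–Mazur distance from $W$ to Euclidean space is at most $A$.

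*Proof of Theorem 1.* All constants, including those in $O(\cdot)$, are universal. We may assume that $\delta:=\delta(V)>0$ and $0<\varepsilon\le\varepsilon_0$, for a small universal $\varepsilon_0$. Indeed, for larger $\varepsilon$ the claim follows from $\delta\le1$ and $\Delta^2\le d$, and the case $\varepsilon=0$ follows by taking a limit.

**First we linearize the loss at the origin.** For each $y\in B$, choose $G(y)\in E^*$ such that $-G(y)$ is a subgradient of $V_y$ at $0$. Then

$$T_y(f):=V_y(f)-V_y(0)+\langle G(y),f\rangle\ge0,$$

and $\|G(y)\|_*\le1$ because $0\le V_y\le1$ on $B$.

All measures below are finitely supported on $B$, and $\|\mu\|_1$ denotes total variation. Define $m\mu$, $G\mu$, $R_\mu$ and $T_\mu$ by integration, the last two only on $B$ if $\mu$ is signed. Thus

$$R_\mu(0)-R_\mu(f)=\langle G\mu,f\rangle-T_\mu(f).\tag{7}$$

Let $\mu\ge0$ be nonzero and let $f$ minimize $R_\mu$. Then $\langle G\mu,f\rangle\ge0$ by (7), and $f$ is within $\varepsilon$ of $m\mu/\|\mu\|_1$. If $G\mu=0$, the origin is itself a minimizer. Hence, for $\mu\ge0$,

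$$\langle G\mu,m\mu\rangle\ge-\varepsilon\|\mu\|_1\|G\mu\|_*,\qquad G\mu=0\ \Rightarrow\ \|m\mu\|\le\varepsilon\|\mu\|_1.\tag{8}$$

If $\sigma$ is a probability measure with $\|m\sigma\|\ge1/2$, then (4) and (7) give $\delta\le(1+\varepsilon)\|G\sigma\|_*$. In particular $\|G\sigma\|_*\ge\delta/2$.

We claim that for every $g_0\in E^*$ there is a probability measure $\sigma$ such that

$$\langle g,m\sigma\rangle\le-(1-\varepsilon)\|g\|_*,\qquad\text{where }g=G\sigma+g_0.\tag{9}$$

A partition of unity on $B$ gives probability measures $\sigma_y$, supported on a fixed finite set and continuous in $y$, with $\|m\sigma_y-y\|\le\varepsilon$. Apply Kakutani's fixed point theorem to

$$y\mapsto\operatorname*{argmin}_{y'\in B}\ \langle G\sigma_y+g_0,y'\rangle.$$

At a fixed point $\langle G\sigma_y+g_0,y\rangle=-\|G\sigma_y+g_0\|_*$, which proves (9). We use this claim three times.

Suppose that $\|g_0\|_*\le\delta/8$. If $g\ne0$, then $\|m\sigma\|\ge1-\varepsilon$, so $\|G\sigma\|_*\ge\delta/2$. But (8) and (9) give

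$$-\varepsilon\|G\sigma\|_*-\|g_0\|_*\le\langle g,m\sigma\rangle\le-(1-\varepsilon)\big(\|G\sigma\|_*-\|g_0\|_*\big).$$

Thus $(1-2\varepsilon)\|G\sigma\|_*\le\delta/4$, a contradiction. So $g_0=-G\sigma$. It follows that $G$ is onto, and that the norm $[g]:=\inf\{\|\mu\|_1:G\mu=g\}$ on $E^*$ satisfies

$$\|g\|_*\le[g]\le8\delta^{-1}\|g\|_*.\tag{10}$$

Next take $g_0=G\mu$, with $\mu\ge0$ of mass $1/2$. By (8) and (9),

$$-\tfrac32\varepsilon\|g\|_*\le\langle g,m(\sigma+\mu)\rangle\le-(\tfrac12-\varepsilon)\|g\|_*,$$

so $g=0$. After rescaling, we obtain for every $\mu\ge0$ a measure $\bar\mu$ with

$$\bar\mu\ge\mu,\qquad G\bar\mu=0,\qquad\|\bar\mu\|_1=3\|\mu\|_1.\tag{11}$$

For signed $\mu$, let $\nu$ be the measure that (11) assigns to its negative part. Then $\mu+\nu\ge0$ has mass at most $2\|\mu\|_1$, and $\|m\nu\|\le3\varepsilon\|\mu\|_1$. Applying (8) to $\mu+\nu$ shows that, for all signed $\mu$,

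$$\langle G\mu,m\mu\rangle\ge-5\varepsilon\|\mu\|_1\|G\mu\|_*,\qquad G\mu=0\ \Rightarrow\ \|m\mu\|\le5\varepsilon\|\mu\|_1.\tag{12}$$

Lastly take $g_0=G\mu$ with $\mu$ signed. By (9) and (12),

$$-5\varepsilon(1+\|\mu\|_1)\|g\|_*\le\langle g,m(\sigma+\mu)\rangle\le-(1-\varepsilon-\|m\mu\|)\|g\|_*.$$

If $\|m\mu\|+5\varepsilon\|\mu\|_1<1-6\varepsilon$, this forces $g=0$, and hence $[G\mu]\le1$. By homogeneity and $\|m\mu\|\le\|\mu\|_1$, every $\mu$ satisfies

$$[G\mu]\le\|m\mu\|+C\varepsilon\|\mu\|_1.\tag{13}$$

**Now we construct $H$.** There is a continuous map $g\mapsto\mu_g$, with values in the measures on a fixed finite set, such that

$$G\mu_g=g,\qquad\|\mu_g\|_1\le(1+\varepsilon)[g],\qquad\mu_{tg}=t\mu_g\quad(t\in\mathbb R).$$

To obtain it, choose preimages of norm at most $1+\varepsilon/2$ for a sufficiently fine net of the unit sphere of $[\cdot]$, and join them by a partition of unity. Correct the remaining small error with a fixed linear right inverse of $G$. Then extend by positive homogeneity and take the odd part.

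Set $Hg=m\mu_g$. This map is continuous and homogeneous, and (12) and (13) give

$$\tfrac12[g]\le\|Hg\|\le2[g],\qquad\langle g,Hg\rangle\ge-C\varepsilon\|g\|_*[g],\tag{14}$$

$$\Big\|H\Big(\sum_ig_i\Big)-\sum_iHg_i\Big\|\le C\varepsilon\sum_i[g_i].\tag{15}$$

By continuity, (15) also holds for absolutely convergent series.

Applying (13) to $\mu_g\pm\mu_h$ gives $[g\pm h]\le\|Hg\pm Hh\|+C\varepsilon([g]+[h])$. Since $\|Hg\|\le(1+\varepsilon)[g]$, the norm $[\cdot]$ satisfies (3) with $2^\gamma$ replaced by

$$\Lambda:=2^\gamma(1+C\varepsilon).$$

The norm $\|\cdot\|_*$ satisfies (3) as it stands. Indeed, (3) bounds the norm of the map $(u,v)\mapsto(u+v,u-v)$ on $E\oplus_2E$, and its adjoint is the same map on $E^*\oplus_2E^*$.

For $k\in\mathbb Z$ define a norm on $E^*$ by

$$|g|_k^2=4^{-k}\|g\|_*^2+4^k[g]^2,$$

so that $\|g\|_*\le2^k|g|_k$ and $[g]\le2^{-k}|g|_k$.

**Next we prove that $H$ is almost symmetric**, in the sense that

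$$|\langle g,Hh\rangle-\langle h,Hg\rangle|\le C\sqrt\varepsilon\,|g|_k|h|_k\qquad(k\in\mathbb Z).\tag{16}$$

Let $\|\mu\|_1,\|\nu\|_1\le1$, and put $N=\|G\mu\|_*+\|G\nu\|_*$ and $r=\sqrt\varepsilon$. By (11) there is a measure $\lambda\ge|\mu|+|\nu|$ of mass $6$ with $G\lambda=0$. By (8), $\|m\lambda\|\le6\varepsilon$.

For $(s,t)\in[0,r]^2$, the measure $\lambda_{s,t}=\lambda+s\mu+t\nu$ dominates $\lambda/2$ and has mass $6+O(r)$. Any minimizer $f$ of $R_{\lambda_{s,t}}$ therefore satisfies

$$f=\tfrac16(s\,m\mu+t\,m\nu)+O(\varepsilon).$$

In particular $\|f\|=O(r)$ and $f\in B$. Comparing $f$ with the origin in (7), we find

$$\tfrac12T_\lambda(f)\le T_{\lambda_{s,t}}(f)\le\langle sG\mu+tG\nu,f\rangle=O(\varepsilon N).$$

Since $\lambda$ dominates $|\mu|$ and $|\nu|$, both $T_\mu(f)$ and $T_\nu(f)$ are $O(\varepsilon N)$.

The function

$$\psi(s,t)=\sup_{f'\in B}\big(R_{\lambda_{s,t}}(0)-R_{\lambda_{s,t}}(f')\big)$$

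is finite and convex on $\mathbb R^2$. At a point of $[0,r]^2$ it has the subgradient $\big(R_\mu(0)-R_\mu(f),\,R_\nu(0)-R_\nu(f)\big)$. By (7) and the preceding estimates, this equals

$$\tfrac16\big(\langle G\mu,s\,m\mu+t\,m\nu\rangle,\ \langle G\nu,s\,m\mu+t\,m\nu\rangle\big)+O(\varepsilon N).$$

Along a segment, the increment of a finite convex function is the integral of the tangential component of any choice of subgradients. Going once around the square gives

$$0=\tfrac{r^2}6\big(\langle G\nu,m\mu\rangle-\langle G\mu,m\nu\rangle\big)+O(r\varepsilon N).$$

The difference in parentheses is therefore $O(\sqrt\varepsilon N)$. For $|g|_k=|h|_k=1$, take $\mu=2^{k-1}\mu_g$ and $\nu=2^{k-1}\mu_h$. Then $N\le4^k$, and (16) follows.

**We now interpolate between the two norms on $E^*$.** Consider sequences $a=(a_k)_{k\in\mathbb Z}$ in $E^*$ with

$$|a|^2:=\sum_k|a_k|_k^2<\infty.$$

This norm satisfies (3) with constant $\Lambda$. By (10), $\|a_k\|_*\le2^{-|k|}|a_k|_k$, so the series $Sa=\sum_ka_k$ converges absolutely. Let $W$ be $E^*$ with the norm $|g|_W=\inf\{|a|:Sa=g\}$. Then

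$$\tfrac12\|g\|_*\le|g|_W\le C\delta^{-1/2}\|g\|_*.\tag{17}$$

The first inequality follows from Cauchy–Schwarz. For the second, use a sequence with one nonzero term, placed where $4^k$ is comparable to $\|g\|_*/[g]$, and apply (10).

The pairing $\langle Sa,HSb\rangle$ need not be controlled by $|a||b|$. We replace it by

$$\Gamma(a,b)=\sum_{k\le l}\langle a_k,Hb_l\rangle+\sum_{k>l}\langle b_l,Ha_k\rangle,\qquad Q(a)=\Gamma(a,a).$$

By (14), the term indexed by $(k,l)$ has absolute value at most $2\cdot2^{-|k-l|}|a_k|_k|b_l|_l$. Hence $|\Gamma(a,b)|\le C|a||b|$.

The form $\Gamma$ is homogeneous in each argument. The same termwise estimate, with (15) in place of (14), gives

$$\Gamma(a+a',b)=\Gamma(a,b)+\Gamma(a',b)+O\big(\varepsilon(|a|+|a'|)|b|\big),$$

and likewise in the second argument. Therefore

$$Q(a+b)+Q(a-b)=2Q(a)+2Q(b)+O\big(\varepsilon(|a|^2+|b|^2)\big).\tag{18}$$

Only the diagonal terms of $\Gamma(a,b)$ and $\Gamma(b,a)$ differ. By (16), these two numbers agree up to $O(\sqrt\varepsilon|a||b|)$.

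Suppose now that $Sz=0$, and put

$$w_l=\sum_{k\le l}z_k=-\sum_{k>l}z_k,\qquad\alpha_l=\sum_k2^{-|k-l|}|z_k|_k.$$

Then $\|\alpha\|_2\le3|z|$. The first expression for $w_l$ gives $\|w_l\|_*\le2^l\alpha_l$, and the second gives $[w_l]\le\sum_{k>l}[z_k]\le2^{-l}\alpha_l$. Thus $|w_l|_l\le2\alpha_l$. Summing over $k$ first, and using (15) and then (16), we obtain

$$\Gamma(z,b)=\sum_l\Big(\langle w_l,Hb_l\rangle-\langle b_l,Hw_l\rangle+O(\varepsilon\alpha_l|b_l|_l)\Big)=O(\sqrt\varepsilon\,|z||b|).$$

If $Sa=Sb$ and $z=a-b$, then $Q(a)-Q(b)$ equals $\Gamma(z,a)+\Gamma(b,z)$ up to $O(\varepsilon(|a|^2+|b|^2))$. Consequently

$$Sa=Sb\quad\Rightarrow\quad|Q(a)-Q(b)|\le C\sqrt\varepsilon\,(|a|^2+|b|^2).\tag{19}$$

**We also need a lower bound for $Q$.** We show that every $g\ne0$ has a representation with

$$Sa=g,\qquad Q(a)\ge|a|^2/100.\tag{20}$$

Fix $t>0$. On the ball $\|w\|_*\le3\|g\|_*$, apply Kakutani's theorem to

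$$w\mapsto\operatorname*{argmax}_{\|w'\|_*\le3\|g\|_*}\Big(\langle w',H(g-w)\rangle-\frac t2\|w'\|_*^2\Big).$$

At a fixed point, with $u=H(g-w)$, we have

$$\langle w,u\rangle=\|w\|_*\|u\|,\qquad\|w\|_*=\min\{\|u\|/t,\ 3\|g\|_*\}.$$

If $\|w\|_*=3\|g\|_*$, then $u\ne0$ and $\langle g-w,u\rangle\le-2\|g\|_*\|u\|$. This contradicts (14), which gives $\langle g-w,u\rangle\ge-C\varepsilon\|g\|_*\|u\|$. Hence $\|u\|=t\|w\|_*$.

Let $w_k$ be such a fixed point for $t=4^{-k}$, and put $h_k=g-w_k$ and $s_k=2^{-k}\|w_k\|_*$. Then

$$\|Hh_k\|=2^{-k}s_k,\qquad[h_k]\le2^{1-k}s_k,\qquad\langle w_k,Hh_k\rangle=s_k^2.$$

The sequences $w_k$ and $Hh_k$ are bounded. It follows that $s\in\ell_2(\mathbb Z)$, that $w_k\to0$ as $k\to-\infty$, and that $h_k\to0$ as $k\to+\infty$.

Set $a_k=w_k-w_{k-1}=h_{k-1}-h_k$. Then $Sa=g$ and $\sum_{l>k}a_l=h_k$. Also $|a_k|_k\le3s_k+5s_{k-1}$, so $|a|\le8\|s\|_2$. Using (14) for the diagonal terms and (15) for the others,

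$$\begin{aligned}
Q(a)&=2\sum_{k<l}\langle a_k,Ha_l\rangle+\sum_k\langle a_k,Ha_k\rangle\\
&\ge2\sum_k\langle w_k-w_{k-1},Hh_k\rangle-C\varepsilon|a|^2\\
&\ge\sum_k(2s_k^2-s_ks_{k-1})-C\varepsilon|a|^2\ \ge\ \big(\tfrac1{64}-C\varepsilon\big)|a|^2.
\end{aligned}$$

This proves (20).

For each $g$, now fix a representation $a(g)$ with $|a(g)|\le2|g|_W$, and put $\Phi(g)=Q(a(g))$. Comparing $a(g)$ with the representation in (20) by means of (19) gives

$$\tfrac1{200}|g|_W^2\le\Phi(g)\le C|g|_W^2.\tag{21}$$

**Finally we show that $W$ is close to a Euclidean space.** Let $n=2^j$, let $g_1,\dots,g_n\in W$, and let $\xi_i$ be independent uniform signs. Put

$$b=\sum_i\xi_i\,a(g_i),\qquad M=\sum_i|a(g_i)|^2\le C\sum_i\Phi(g_i).$$

Split $b$ into two halves, which are independent and symmetric, and argue by induction on $j$. Inequality (3) for the sequence norm and (18) give

$$\mathbb E|b|^2\le\Lambda^jM,\qquad\Big|\mathbb E\,Q(b)-\sum_i\Phi(g_i)\Big|\le C\varepsilon j\Lambda^jM.$$

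Since $|a(Sb)|\le2|b|$, (19) gives $|\Phi(Sb)-Q(b)|\le C\sqrt\varepsilon|b|^2$. Therefore

$$\Big|\mathbb E\,\Phi\Big(\sum_i\xi_ig_i\Big)-\sum_i\Phi(g_i)\Big|\le\beta\sum_i\Phi(g_i),\qquad\beta=C(\varepsilon j+\sqrt\varepsilon)\Lambda^j.\tag{22}$$

Choose $j=\lceil1/(\gamma+L\varepsilon)\rceil$, where $L$ is a large universal constant and $\varepsilon_0\le1/L$. Then $\gamma j\le3$ and $\varepsilon j\le3/L$. Fixing first $L$ large and then $\varepsilon_0$ small, we obtain

$$\Lambda^j\le9,\qquad\beta\le\tfrac12,\qquad\beta/j\le C\theta,\qquad\text{where }\theta=\varepsilon+\gamma\sqrt\varepsilon.$$

A sum of $n^\kappa$ signed vectors consists of $n$ independent symmetric blocks. Inserting a fresh sign before each block does not change its law, so (22) can be iterated. The ratio of $\mathbb E\,\Phi(\sum\xi_ig_i)$ to $\sum\Phi(g_i)$ then lies between $e^{-2\beta\kappa}$ and $e^{2\beta\kappa}$.

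Take $\kappa=\lceil j^{-1}\log_2(2d^2)\rceil$ and pad with zero vectors. By (21), inequality (6) holds for families of at most $2d^2$ vectors, with signs in place of Gaussian variables and with

$$A=Cd^{C\theta}.$$

Writing $\zeta_i=\xi_i|\zeta_i|$ and conditioning on the absolute values gives the same inequality for Gaussian variables.

The restriction on the number of vectors can be removed. The three expressions in (6) depend only on the pair

$$\sum_i\big(g_i\otimes g_i,\ |g_i|_W^2\big),$$

which lies in a space of dimension $d(d+1)/2+1\le2d^2$. By Carathéodory's theorem for cones, the same pair is obtained from at most $2d^2$ of the vectors, suitably rescaled.

Kwapień's theorem now shows that $W$ is within distance $A$ of Euclidean space. The spaces $E$ and $E^*$ are at the same distance from Euclidean space, so (17) yields $\Delta\le C\delta^{-1/2}d^{C\theta}$. This is (5). ∎

*Proof of Theorem 2.* Constants may now depend on $p$, and they are uniform for $3/2\le p\le3$. Let $q$ lie between $2$ and $p$, endpoints included, and define

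$$r_q(z,h)=|z+h|^q-|z|^q-q\,\operatorname{sgn}(z)|z|^{q-1}h.$$

For $h\ne0$, Taylor's formula gives

$$r_q(z,h)=q(q-1)h^2\int_0^1(1-t)|z+th|^{q-2}\,dt\ge c\,h^2(|z|+|h|)^{q-2}.$$

The inequality is immediate for $q\le2$. For $q\ge2$ it follows from homogeneity and compactness.

We first show that, if $Z$ is a random vector with $\|Z\|_p\le3$ and $\|h\|_p=1/4$, then

$$\mathbb E\sum_ir_q(Z_i,h_i)\ge c\,d^{-(q/p-1)_+}.\tag{23}$$

If $2\le q\le p$, the left side is at least $c\|h\|_q^q\ge c\|h\|_p^q$, as required.

Otherwise $p<2$ and $p\le q\le2$. Put $U_i=|Z_i|+|h_i|$ and $\tau=(2-q)/(2-p)\in[0,1]$, and omit the coordinates where $h_i=0$. Hölder's inequality gives

$$\|h\|_p^p\le\Big(\mathbb E\sum_ih_i^2U_i^{q-2}\Big)^{p/2}\Big(\mathbb E\sum_iU_i^{p\tau}\Big)^{1-p/2}.$$

The last expectation is at most $4^pd^{1-\tau}$, and $(1-\tau)(1-p/2)=(q-p)/2$. This proves (23).

For (a), consider the convex loss

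$$V(f,y)=2^{-q}\,d^{-(1-q/p)_+}\|f-y\|_q^q,$$

which is at most one on $B\times B$. Let $Y$ have law $\sigma$, let $f^*$ be the unique minimizer of $R_\sigma$, and put $Z=f^*-Y$. Then $\mathbb E\,\operatorname{sgn}(Z_i)|Z_i|^{q-1}=0$ for each $i$. For $t>0$,

$$|t-t^{q-1}|\le|q-2|\,|\log t|\max\{t,t^{p-1}\}\le C|q-2|(1+t^p).$$

Apply this to $|Z_i|/(\mathbb E|Z_i|^p)^{1/p}$ whenever the denominator is nonzero. We obtain $|\mathbb EZ_i|\le C_0|q-2|(\mathbb E|Z_i|^p)^{1/p}$, and summing $p$-th powers gives

$$\|f^*-m\sigma\|_p\le C_0|q-2|\big(2+\|f^*-m\sigma\|_p\big).$$

Choose $q$ so that $|q-2|=\min\{|p-2|,\ \varepsilon/(3C_0)\}$. The bias is then at most $\varepsilon$, and $\|Z\|_p\le3$.

Any $f$ with $\|f-m\sigma\|_p\ge1/2$ is at distance at least $1/4$ from $f^*$. By convexity, it suffices to bound the excess risk at the points $f^*+h$ with $\|h\|_p=1/4$. There it equals the left side of (23) multiplied by $2^{-q}d^{-(1-q/p)_+}$. Hence

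$$\delta(V)\ge c\,d^{-|1-q/p|},\qquad|1-q/p|=\Big(\gamma-\frac{\varepsilon}{3pC_0}\Big)_+.$$

For (b), take the Bregman loss of $\|\cdot\|_p^p$,

$$V(f,y)=\frac1{2p}\sum_ir_p(f_i,y_i-f_i).$$

By Hölder's inequality it is at most one on $B\times B$. Expanding the definition gives $R_\sigma(f)-R_\sigma(m\sigma)=V(f,m\sigma)$, so the bias is zero.

This difference is nondecreasing along rays starting at $m\sigma$. Indeed, $\varphi(0)-\varphi(t)+t\varphi'(t)$ is nondecreasing in $t\ge0$ for every differentiable convex function $\varphi$. At distance $1/4$ from $m\sigma$, the difference is at least $c$, by (23) with $q=p$ and $Z=f$. Hence $\delta(V)\ge c$. ∎
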